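# Sharp Linear Convergence Rates of ADMM for Structured Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zeng and Zhang (2020) proved that the alternating direction method of multipliers (ADMM) converges linearly on many structured models by verifying metric subregularity. With modulus $\kappa$, such an analysis allows $O(\kappa^2)$ iterations for each halving of the error. We determine how far this can be improved, for proximal ADMM with strongly convex subproblems.

On every instance, some starting points need order $\kappa$ iterations. If the loss has a locally Lipschitz gradient and its coefficient matrix has full row rank, then $O(\min\{\kappa^2,\kappa+D\})$ iterations suffice locally, where $D$ is an explicit ratio of smoothness to penalty. Examples attain this bound.

As a consequence, the original ADMM with a well-chosen fixed penalty minimizes the sum of an $\ell$-smooth convex function and a convex function at the accelerated rate $1-c\sqrt{\mu/\ell}$, whenever the sum has quadratic growth with constant $\mu\le\ell$. No strong convexity, momentum, averaging or restart is needed. For structured losses and polyhedral regularizers, a local analogue holds without rank conditions. High-dimensional LASSO instances show that no method working in the span of proximal and gradient evaluations has a better order.

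**Keywords:** Convex programming, alternating direction method of multipliers, linear convergence, metric subregularity, quadratic growth, lower bounds.

## 1. Introduction

Let $f$ and $g$ be proper closed convex functions on Euclidean spaces. The problem under study is

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1}$$

We write $|\cdot|$ for the Euclidean and spectral norms, and $|u|_G^2=u^TGu$. As in Yuan et al. (2020), the following scheme is called PADMM-FG.

**Algorithm 1.** Fix $\beta>0$, $G_1,G_2\succeq0$ and $0<\gamma<\frac{1+\sqrt5}{2}$. For $k\ge1$, compute

$$\begin{aligned}
x^k&\in\arg\min_x\ f(x)-\langle\lambda^{k-1},Ax\rangle+\tfrac\beta2|Ax+By^{k-1}-b|^2+\tfrac12|x-x^{k-1}|_{G_1}^2,\\
y^k&\in\arg\min_y\ g(y)-\langle\lambda^{k-1},By\rangle+\tfrac\beta2|Ax^k+By-b|^2+\tfrac12|y-y^{k-1}|_{G_2}^2,\\
\lambda^k&=\lambda^{k-1}-\gamma\beta(Ax^k+By^k-b).
\end{aligned}$$

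The original ADMM has $G_1=G_2=0$ and $\gamma=1$. Yuan et al. (2020) established local linear convergence for losses $f(x)=h(Lx)+\langle q,x\rangle$ with polyhedral or group-sparse regularizers, and gave computable rates. We ask how much those rates can be improved, first by a better analysis and then by a better algorithm.

### 1.1. State-of-the-art

The closest results fall into four groups.

**(S1) Error bounds.** Metric subregularity with modulus $\kappa$ gives a contraction factor $1-c/\kappa^2$; see Han et al. (2018) and Yuan et al. (2020, Theorems 14, 55 and 57). The same square appears in Díaz et al. (2026, Proposition 3.1). For firmly nonexpansive maps, van Treek et al. (2025, Corollary 1) place the one-step factor between $1-1/\kappa$ and $\sqrt{1-1/\kappa^2}$, and show that both ends occur.

**(S2) Strong convexity.** Under strong convexity, smoothness and rank conditions, the iteration count of tuned ADMM is of the order of the square root of a condition number (Deng and Yin, 2016; Giselsson and Boyd, 2017; Nishihara et al., 2015). The last two papers also give matching examples for fixed parameters.

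**(S3) Spectral analysis.** When the iteration is linear or can be linearized at its limit, eigenvalue computations show that tuning can gain a square root over (S1). Examples are regularized basis pursuit (Demanet and Zhang, 2016) and consensus problems (França and Bento, 2017; Iutzeler et al., 2016).

**(S4) Modified algorithms.** Under growth conditions, accelerated rates are obtained by adding restarts together with momentum or averaging (Applegate et al., 2023; Fercoq, 2023; Necoara et al., 2019).

We know of no earlier accelerated rate for unmodified ADMM under smoothness and quadratic growth alone.

### 1.2. A Motivating Example

Consider $\min_y h(Ly)+\nu|y|_1$, split as $x=y$ and normalized by $|L|=1$. Let $\sigma_h$ and $\ell_h$ be the local strong convexity and smoothness constants of $h$. Let $\theta\ge1$ be the Hoffman constant used in Yuan et al. (2020, Proposition 53).

The modulus estimate in their Theorems 51 and 54 is at least $\theta^2\ell_h/\sigma_h$, and their rate formula squares it. The resulting count is at least of order $\theta^4(\ell_h/\sigma_h)^2$. Theorem 10 below gives, for tuned $\beta$, the fourth root

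$$O\big(\theta\sqrt{\ell_h/\sigma_h}\big).$$

The solution need not be unique or strictly complementary.

### 1.3. Setting for Discussion

Write $z=(x,y)$ and $w=(z,\lambda)$, and define the KKT map

$$T(w)=\big(\partial f(x)-A^T\lambda,\ \partial g(y)-B^T\lambda,\ Ax+By-b\big).$$

**Assumption 1.1.** The set $\Omega=T^{-1}(0)$ is nonempty.

**Assumption 1.2.** $\beta A^TA+G_1\succ0$ and $\beta B^TB+G_2\succ0$.

These are the usual assumptions for PADMM-FG. They are in force throughout, except that Theorem 10 does not need the second. Under them every run converges to a point of $\Omega$ (Fazel et al., 2013, Theorem B.1). The map $T$ is monotone, and $\Omega=X\times\Lambda$ is the product of the primal and dual solution sets.

The letters $c$ and $C$ denote positive constants **depending only on $\gamma$**, which may change between occurrences. We use the seminorm $\|w\|_H^2=w^THw$, where

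$$H=\operatorname{diag}\big(G_1,\ G_2+\beta B^TB,\ (\gamma\beta)^{-1}I\big),$$

and the same notation on the blocks $z$ and $\lambda$. Fix $\bar w\in\Omega$. For $\varepsilon\in(0,\infty]$, put

$$\mathbb B_\varepsilon=\{w:\|w-\bar w\|_H\le\varepsilon\},\qquad d(w)=\operatorname{dist}_H(w,\Omega),\qquad d_k=d(w^k).$$

By Assumption 1.2, there is a data-dependent $C'$ with

$$|w-\bar w|\le C'\big(\|w-\bar w\|_H+|Ax+By-b|\big). \tag{2}$$

In particular, $H$-projections onto $\Omega$ exist and are unique.

**Definition 1.** For $\kappa\ge1$, the error bound $\mathrm{EB}(\kappa,\varepsilon)$ holds if

$$d(w)\le\kappa\|\xi\|_H\quad\text{whenever } w\in\mathbb B_\varepsilon\text{ and }H\xi\in T(w).$$

The local modulus $\bar\kappa$ is the infimum of the $\kappa$ for which this holds with some $\varepsilon>0$.

This is metric subregularity in the metric of the algorithm; compare Lu and Yang (2022). Since $\kappa\ge1$, it needs checking only for $\|\xi\|_H\le\varepsilon$. For small $\varepsilon$, (2) then puts $w$ near $\bar w$. Hence Euclidean metric subregularity of $T$ at $(\bar w,0)$ with modulus $\kappa_0$ gives $\bar\kappa\le\max\{1,|H|\kappa_0\}$. Thus $\bar\kappa$ is finite for the models in Yuan et al. (2020, Theorem 62).

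**Definition 2.** The halving time $N(\varepsilon)$ is the least $n\ge1$ such that $d_k\le d_0/2$ for all $k\ge n$ and all $w^0\in\mathbb B_\varepsilon$. The local halving time is $\bar N=\inf_\varepsilon N(\varepsilon)$.

Halving time $n$ gives R-linear convergence with factor $2^{-1/n}$ (Lemma 4).

### 1.4. Contributions

Table 1 summarizes the results. In it, $\sigma_A$ is the least singular value of a full row rank matrix $A$, and

$$D=1+\frac{\ell+|G_1|}{\beta\sigma_A^2}. \tag{3}$$

| Setting | Local halving time | Lower bound |
|---|---|---|
| $\bar\kappa<\infty$, $\nabla f$ locally $\ell$-Lipschitz, $A$ of full row rank | $O(\min\{\bar\kappa^2,\bar\kappa+D\})$ (Theorem 8) | $c\bar\kappa$ on every instance; the whole bound in the worst case (Theorem 11, Proposition 12) |
| Splitting $x=y$, $\nabla f$ locally $\ell$-Lipschitz, quadratic growth $\mu\le\ell$ | $O(\sqrt{\ell/\mu})$ (Theorem 9) | Same order of rate for all span methods, in high dimension (Theorem 14) |
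| $f=h(L\cdot)+\langle q,\cdot\rangle$ with $h$ locally smooth and strongly convex, $g$ polyhedral, Hoffman constants $\theta_p,\theta_d$, any $A,B$ | $O(\theta_p\theta_d\sqrt{\ell_h/\sigma_h})$ (Theorem 10) | As in the second row |

*Table 1: Main results. The last two rows use $G_1=G_2=0$ and a fixed $\beta$ chosen from the listed constants.*

In the first row, $\bar N=\Theta(\bar\kappa)$ on every instance with $D=O(\bar\kappa)$. The first two upper bounds are global when their hypotheses are global.

### 1.5. Insights

The square in (S1) allows for a slow rotation around the solution set. For convex problems, we show that such motion is shared equally by the primal and dual variables, much as a wave divides its energy into kinetic and potential parts. Damping either variable therefore damps both, and smoothness of $f$ damps the multiplier. This takes many iterations to act, and no one-step estimate of $d_k$ can detect it (Proposition 12).

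### 1.6. Outline

Section 2 proves the general upper bound, and Section 3 applies it to structured models. Section 4 contains the lower bounds. Section 5 concludes.

## 2. Linear Convergence Rate of PADMM-FG

### 2.1. Roadmap of Analysis

We estimate $\sum_kd_k^2$ in three steps. Proposition 5 compares primal and dual displacements. Lemma 6 bounds $d_k$ by the displacement over the next $\lceil\kappa\rceil$ iterations. Theorem 7 combines them and shows that it suffices to control the smaller of the accumulated primal and dual errors.

### 2.2. Basic Estimates

For $k\ge1$, put

$$\begin{gathered}
r^k=Ax^k+By^k-b,\qquad \tilde\lambda^k=\lambda^{k-1}-\beta(Ax^k+By^{k-1}-b),\\
\tilde w^k=(z^k,\tilde\lambda^k),\qquad \Delta^k=w^{k-1}-w^k,\qquad M_k(w)=\langle\Delta^k,\tilde w^k-w\rangle_H.
\end{gathered}$$

The next lemma is the classical descent estimate (Fortin and Glowinski, 1983; Fazel et al., 2013), stated for an arbitrary comparison point.

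**Lemma 3.** *We have $H\Delta^k\in T(\tilde w^k)$ and $\|\tilde w^k-w^k\|_H\le C\|\Delta^k\|_H$. There are numbers $0\le e_k\le C\|\Delta^k\|_H^2$ such that, with $E_k(w)=\|w^k-w\|_H^2+e_k$, every $w$ satisfies*

$$2M_1(w)+c\|\Delta^1\|_H^2\le C\|w^0-w\|_H^2, \tag{4}$$

$$2M_k(w)+c\|\Delta^k\|_H^2\le E_{k-1}(w)-E_k(w)\qquad(k\ge2). \tag{5}$$

**Proof.** See Appendix A. ∎

For $w^*\in\Omega$, monotonicity gives $M_k(w^*)\ge0$. Hence

$$\sup_{k\ge1}E_k(w^*)+\sum_{k\ge1}\big(\|\Delta^k\|_H^2+M_k(w^*)\big)\le C\|w^0-w^*\|_H^2. \tag{6}$$

In particular, all $w^k$ and $\tilde w^k$ lie in $\mathbb B_\varepsilon$ when $w^0\in\mathbb B_{c\varepsilon}$.

**Lemma 4.** *(i) If $K\ge1$ and $\sum_{k\ge0}d_k^2\le Kd_0^2$ for all $w^0\in\mathbb B_\varepsilon$, then $N(\varepsilon)\le CK$.*

*(ii) If $N(\varepsilon)\le n$ and $w^0\in\mathbb B_{c\varepsilon}$, then the limit $w^\infty$ satisfies $\|w^k-w^\infty\|_H\le C\,2^{-k/n}d_0$.*

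**Proof.** Apply (6) to the run starting at $w^j$, with $w^*$ the projection of $w^j$. This gives $d_k\le Cd_j$ for $k\ge j$, and $\|w^j-w^\infty\|_H\le Cd_j$. In (i) it follows that $(k+1)d_k^2\le CKd_0^2$. In (ii) the iterates stay in $\mathbb B_\varepsilon$, so $d_{jn}\le2^{-j}d_0$. ∎

### 2.3. Equipartition of Primal and Dual Displacements

The following inequality needs no error bound, smoothness or uniqueness.

**Proposition 5.** *For every run and all integers $n,\tau\ge1$,*

$$\left|\sum_{k=1}^n\|z^{k+\tau}-z^k\|_H^2-\sum_{k=1}^n\|\lambda^{k+\tau}-\lambda^k\|_H^2\right|\le C\tau d_0^2.$$

**Proof.** Let $w^*$ be the projection of $w^0$, and write $M_k=M_k(w^*)$. The convex function

$$\psi(z)=f(x)+g(y)-\langle\lambda^*,Ax+By-b\rangle-f(x^*)-g(y^*)$$

is nonnegative and vanishes at $z^*$. Let $H_z$ be the primal block of $H$. By Lemma 3,

$$\zeta^j:=H_z(z^{j-1}-z^j)+[A\ B]^T(\tilde\lambda^j-\lambda^*)\in\partial\psi(z^j).$$

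Since $[A\ B](z^i-z^*)=r^i=(\lambda^{i-1}-\lambda^i)/(\gamma\beta)$, for all $i,j\ge1$ we have

$$\langle\zeta^j,z^i-z^*\rangle=\langle z^i-z^*,z^{j-1}-z^j\rangle_H+\langle\lambda^{i-1}-\lambda^i,\tilde\lambda^j-\lambda^*\rangle_H.$$

For $i=j$ this equals $M_j$, so convexity gives $0\le\psi(z^j)\le M_j$. Using convexity again,

$$\langle\zeta^j,z^i-z^*\rangle\le\psi(z^i)-\psi(z^j)+M_j\le M_i+M_j.$$

For the rest of the proof, write $z^k,\lambda^k$ for $z^k-z^*,\lambda^k-\lambda^*$. Replacing $\tilde\lambda^j$ by $\lambda^{j-1}$ costs at most $C\|\Delta^i\|_H\|\Delta^j\|_H$. Therefore

$$\langle z^i,z^{j-1}-z^j\rangle_H+\langle\lambda^{i-1}-\lambda^i,\lambda^{j-1}\rangle_H\le a_i+a_j, \tag{7}$$

where $a_k=M_k+C\|\Delta^k\|_H^2$. By (6), $\sum_ka_k\le Cd_0^2$.

Define

$$\Psi(t)=\sum_{k=1}^n\big(\langle\lambda^k,\lambda^{k+t}\rangle_H-\langle z^k,z^{k+t}\rangle_H\big).$$

Each inner product here is $O(d_0^2)$ by (6). Shifting the range of $k$ by one in such a sum thus changes it by $O(d_0^2)$.

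Fix $t\ge1$. Summing the left side of (7) over $(i,j)=(k,k+t)$, $1\le k\le n$, gives $\Psi(t)-\Psi(t-1)+O(d_0^2)$. Summing it over $(i,j)=(k+t-1,k)$ gives $\Psi(t-1)-\Psi(t)+O(d_0^2)$. Both sums are at most $2\sum_ka_k$. Hence $|\Psi(t)-\Psi(t-1)|\le Cd_0^2$, and

$$|\Psi(\tau)-\Psi(0)|\le C\tau d_0^2.$$

On expanding the squares, the difference in the statement equals $2\Psi(\tau)-2\Psi(0)+O(\tau d_0^2)$. ∎

### 2.4. Linear Convergence under Metric Subregularity

The next lemma is a discrete counterpart of the comparison between a resolvent and a semigroup due to Brézis (1975).

**Lemma 6.** *Suppose that $\mathrm{EB}(\kappa,\varepsilon)$ holds, $k\ge1$ and $w^k\in\mathbb B_\varepsilon$. With $\tau=\lceil\kappa\rceil$, we have $d_k^2\le4(e_k+s_k^2)$, where*

$$s_k=\|w^{k+\tau}-w^k\|_H+\frac1\tau\sum_{t=1}^\tau\|\tilde w^{k+t}-w^k\|_H.$$

**Proof.** By Assumption 1.2, the function

$$f(x)+g(y)-\langle\lambda^k,Ax+By\rangle+\frac{\tau\gamma\beta}2|Ax+By-b|^2+\frac1{2\tau}\|z-z^k\|_H^2$$

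is strongly convex. Let $\hat z$ be its minimizer, and put $\hat\lambda=\lambda^k-\tau\gamma\beta(A\hat x+B\hat y-b)$. Then $H\xi\in T(\hat w)$ with $\xi=(w^k-\hat w)/\tau$.

Monotonicity gives $\langle w^k-\hat w,\hat w-\bar w\rangle_H\ge0$, so $\hat w\in\mathbb B_\varepsilon$. With $\alpha=\|w^k-\hat w\|_H$, the error bound yields

$$d_k\le\alpha+\kappa\alpha/\tau\le2\alpha.$$

Monotonicity also gives

$$M_j(\hat w)\ge\langle\xi,\tilde w^j-\hat w\rangle_H\ge\big(\alpha^2-\alpha\|\tilde w^j-w^k\|_H\big)/\tau.$$

On the other hand, by (5),

$$2\sum_{j=k+1}^{k+\tau}M_j(\hat w)\le e_k+\alpha^2-\|w^{k+\tau}-\hat w\|_H^2\le e_k+2\alpha\|w^{k+\tau}-w^k\|_H.$$

Together these give $2\alpha^2\le e_k+2\alpha s_k\le e_k+\alpha^2+s_k^2$. ∎

Define the accumulated primal and dual errors

$$S_z=\sum_{k\ge1}\operatorname{dist}_H(z^k,X)^2,\qquad S_\lambda=\sum_{k\ge1}\operatorname{dist}_H(\lambda^k,\Lambda)^2.$$

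Their sum is $\sum_{k\ge1}d_k^2$. The main estimate replaces the sum by the minimum.

**Theorem 7.** *If $\mathrm{EB}(\kappa,\varepsilon)$ holds and $w^0\in\mathbb B_{c\varepsilon}$, then*

$$\sum_{k\ge0}d_k^2\le C\big(\kappa\,d_0^2+\min\{S_z,S_\lambda\}\big).$$

**Proof.** Let $\pi^k$ be the projection of $w^k$ onto $\Omega$. We bound its motion by the standard argument for Fejér sequences (Bauschke and Combettes, 2011, Chapter 5). For $k,t\ge1$, the projection inequality and (5) give

$$\|\pi^{k+t}-\pi^k\|_H^2+d_{k+t}^2+e_{k+t}\le E_{k+t}(\pi^k)\le E_k(\pi^k)=d_k^2+e_k.$$

Summing over $k$ and using (6), we get $\sum_{k\ge1}\|\pi^{k+t}-\pi^k\|_H^2\le Ctd_0^2$.

Since $\Omega=X\times\Lambda$, the blocks of $\pi^k$ are the projections of $z^k$ and $\lambda^k$. By the triangle inequality,

$$\sum_{k\ge1}\|z^{k+t}-z^k\|_H^2\le6S_z+Ctd_0^2,\qquad \sum_{k\ge1}\|\lambda^{k+t}-\lambda^k\|_H^2\le6S_\lambda+Ctd_0^2.$$

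Proposition 5 transfers the better of these bounds to the other block:

$$\sum_{k\ge1}\|w^{k+t}-w^k\|_H^2\le12\min\{S_z,S_\lambda\}+Ctd_0^2.$$

We also have $\sum_k\|\tilde w^k-w^k\|_H^2+\sum_ke_k\le Cd_0^2$ by Lemma 3 and (6). The Cauchy–Schwarz inequality now gives $\sum_ks_k^2\le C(\min\{S_z,S_\lambda\}+\kappa d_0^2)$. Summing Lemma 6 over $k$ completes the proof. ∎

Recall that a convex function with $\ell$-Lipschitz gradient satisfies

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2\ell}|\nabla f(x')-\nabla f(x)|^2 \tag{8}$$

(Nesterov, 2004, Theorem 2.1.5). The proof uses smoothness only along one gradient step from $x'$, of length at most $|x'-x|$. So if $\nabla f$ is $\ell$-Lipschitz only near $\bar x$, then (8) holds for $x,x'$ in a smaller neighborhood.

**Theorem 8.** *Suppose that $\mathrm{EB}(\kappa,\varepsilon)$ holds, $A$ has full row rank and $\nabla f$ is $\ell$-Lipschitz. With $D$ as in (3),*

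$$N(c\varepsilon)\le C\min\{\kappa^2,\ \kappa+D\}.$$

*If $\nabla f$ is $\ell$-Lipschitz only near $\bar x$, the same holds once $\varepsilon$ is small enough.*

**Proof.** The error bound at $\tilde w^k$ gives $d_k\le C\kappa\|\Delta^k\|_H$. By (6) and Lemma 4, this yields the classical bound $C\kappa^2$.

For the other bound, let $w^*$ be the projection of $w^0$. In the local case, (2) and (6) keep $x^*$ and all $x^k$, $k\ge1$, near $\bar x$. The first optimality condition reads

$$A^T(\tilde\lambda^k-\lambda^*)=\nabla f(x^k)-\nabla f(x^*)-G_1(x^{k-1}-x^k).$$

The identity $M_k(w^*)=\langle\zeta^k,z^k-z^*\rangle$, monotonicity of $\partial g$, and (8) give

$$M_k(w^*)\ge\langle\nabla f(x^k)-\nabla f(x^*),x^k-x^*\rangle\ge|\nabla f(x^k)-\nabla f(x^*)|^2/\ell.$$

Consequently,

$$\sigma_A^2|\tilde\lambda^k-\lambda^*|^2\le2\ell M_k(w^*)+2|G_1|\,\|\Delta^k\|_H^2.$$

By Lemma 3 and (6), $S_\lambda\le CDd_0^2$. Now apply Theorem 7 and Lemma 4. ∎

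## 3. Rates of Tuned ADMM under Structured Assumptions

In this section $G_1=G_2=0$.

### 3.1. Smooth Loss and Quadratic Growth

Take $A=I$, $B=-I$ and $b=0$. Put $\Phi=f+g$ and $Y=\arg\min\Phi$.

**Theorem 9.** *Suppose that $\nabla f$ is $\ell$-Lipschitz and that, for some $\mu>0$ and $\delta\in(0,\infty]$,*

$$\Phi(y)-\min\Phi\ge\tfrac\mu2\operatorname{dist}(y,Y)^2\quad\text{whenever }|y-\bar y|\le\delta. \tag{9}$$

*Let $K=1+\beta/\mu+\ell/\beta$. Then $\mathrm{EB}(CK,\sqrt\beta\,\delta)$ holds, and $N(c\sqrt\beta\,\delta)\le CK$. In particular, if $\mu\le\ell$ and $\beta=\sqrt{\mu\ell}$, then*

$$\|w^k-w^\infty\|_H\le C\exp\big(-ck\sqrt{\mu/\ell}\big)\,d_0\qquad\text{for all }w^0\in\mathbb B_{c\sqrt\beta\,\delta}.$$

*If $\nabla f$ is $\ell$-Lipschitz only near $\bar y$, the same holds once $\delta$ is small enough.*

**Proof.** The inclusion $H\xi\in T(w)$ means that, for some $e$ and $r$,

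$$\lambda=\nabla f(x),\qquad e-\lambda\in\partial g(y),\qquad r=x-y,\qquad \|\xi\|_H^2=|e|^2/\beta+\gamma\beta|r|^2.$$

Let $y^*$ be the projection of $y$ onto $Y$. Then $\nabla f(y^*)=\bar\lambda$. Smoothness, (8) and convexity give

$$\begin{aligned}
f(y)&\le f(x)+\langle\lambda,y-x\rangle+\tfrac\ell2|r|^2,\\
f(x)&\le f(y^*)+\langle\lambda,x-y^*\rangle-\tfrac1{2\ell}|\lambda-\bar\lambda|^2,\\
g(y)&\le g(y^*)+\langle e-\lambda,y-y^*\rangle.
\end{aligned}$$

Add these inequalities. Using (9) and $\langle e,y-y^*\rangle\le|e|^2/\mu+\frac\mu4|y-y^*|^2$, we obtain

$$\tfrac\mu4|y-y^*|^2+\tfrac1{2\ell}|\lambda-\bar\lambda|^2\le\tfrac1\mu|e|^2+\tfrac\ell2|r|^2.$$

The left side is at least $c\,d(w)^2/K$, and the right side is at most $CK\|\xi\|_H^2$. This proves the error bound. Since $D=1+\ell/\beta\le K$, Theorem 8 and Lemma 4 give the rest. ∎

Metric subregularity of $\partial\Phi$ at $(\bar y,0)$ with modulus $\kappa'$ implies (9) locally for every $\mu<1/(2\kappa')$ (Aragón Artacho and Geoffroy, 2014). Taking $x=y$ in Definition 1 gives such subregularity with $\kappa'=\kappa/\beta$. Thus Theorem 9 applies to all models in Yuan et al. (2020, Theorem 62) that use this splitting. They include the LASSO, sparse logistic regression, the group LASSO and the sparse-group LASSO.

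### 3.2. Polyhedral Regularizers without Rank Conditions

Now let $A$ and $B$ be arbitrary.

**Assumption 3.1.** The function $g$ has a polyhedral epigraph, and $f(x)=h(Lx)+\langle q,x\rangle$ with $h$ proper closed convex. Near $\bar t=L\bar x$, the function $h$ is $\sigma_h$-strongly convex and has an $\ell_h$-Lipschitz gradient.

Put $W=\{By:(x,y)\in X\}$. Let $\theta_p,\theta_d\ge1$ satisfy

$$\operatorname{dist}(By,W)\le\theta_p\big(|Lx-\bar t|+|Ax+By-b|\big)\quad\text{if }B^T\bar\lambda\in\partial g(y), \tag{10}$$

$$\operatorname{dist}(\lambda,\Lambda)\le\theta_d\big(|\eta|+|e|\big)\quad\text{if }A^T(\lambda-\bar\lambda)=L^T\eta,\ \ B^T(\lambda+e)\in\partial g(\bar y). \tag{11}$$

The side conditions are polyhedral, and a zero right side gives a solution. So such constants exist by the bound of Hoffman (1952).

**Theorem 10.** *Under Assumptions 1.1 and 3.1,*

$$\bar N\le CK,\qquad K=\frac{\beta\theta_p^2}{\sigma_h}+\frac{\ell_h\theta_d^2}{\beta}.$$

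*For $\beta=(\theta_d/\theta_p)\sqrt{\sigma_h\ell_h}$, this gives $\bar N\le C\theta_p\theta_d\sqrt{\ell_h/\sigma_h}$. If $g=0$ and the conditions on $h$ hold globally, the same bounds hold for $N(\infty)$.*

**Proof.** We first remove the matrices. Define

$$F(u)=\inf\{f(x):Ax=u\},\qquad G(v)=\inf\{g(y):By=v\}.$$

Up to a constant, $f(x)-\langle\bar\lambda,Ax\rangle$ equals $h_0(Lx)$, where

$$h_0(t)=h(t)-h(\bar t)-\langle\nabla h(\bar t),t-\bar t\rangle.$$

The function $h_0$ is closed and convex with unique minimizer $\bar t$, so its sublevel sets are compact. Hence $F$ is proper and closed, and its finite values are attained. Also, $Lx=\bar t$ for every solution. The function $G$ has an affine minorant, is polyhedral, and attains its finite values (Rockafellar, 1970, Corollary 19.3.1).

It follows that $(Ax^k,By^k,\lambda^k)$ is the run of Algorithm 1 on

$$\min\ F(u)+G(v)\quad\text{s.t.}\quad u+v=b.$$

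This problem satisfies Assumption 1.2. Its KKT set is the image of $\Omega$, and the distances $d_k$ are unchanged. We work with it from now on.

Let $H\xi\in T(w)$, with $w=(u,v,\lambda)$. Then $u=Ax$ and $v=By$ for some $x,y$, and

$$A^T\lambda\in\partial f(x),\qquad B^T(\lambda+e)\in\partial g(y),\qquad \|\xi\|_H^2=|e|^2/\beta+\gamma\beta|r|^2,$$

where $r=u+v-b$. Write $A^T(\lambda-\bar\lambda)=L^T\eta$ with $\eta\in\partial h_0(Lx)$. For every KKT point $w^*$, monotonicity of $\partial G$ gives

$$m:=\langle\eta,Lx-\bar t\rangle=\langle\lambda-\lambda^*,u-u^*\rangle\le\langle\xi,w-w^*\rangle_H. \tag{12}$$

Suppose that $\|w-\bar w\|_H$ and $\|\xi\|_H$ are small. Then $h_0(Lx)\le m$ is small, so $Lx$ is near $\bar t$. Therefore

$$m\ge\sigma_h|Lx-\bar t|^2,\qquad m\ge|\eta|^2/\ell_h.$$

Since $G$ and $G^*$ are polyhedral, we also have $\partial G(v)\subseteq\partial G(B\bar y)$ and $\partial G^*(\lambda+e)\subseteq\partial G^*(\bar\lambda)$. These inclusions give the side conditions of (11) and (10). Hence

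$$\begin{aligned}
\beta\operatorname{dist}(v,W)^2&\le C\big(Km+\theta_p^2\|\xi\|_H^2\big),\\
\beta^{-1}\operatorname{dist}(\lambda,\Lambda)^2&\le C\big(Km+\theta_d^2\|\xi\|_H^2\big).
\end{aligned} \tag{13}$$

Note that $K\ge2\theta_p\theta_d\ge\theta_p+\theta_d$. Taking $w^*$ in (12) to be the projection of $w$, we get

$$d(w)^2\le C\big(K\|\xi\|_H\,d(w)+K^2\|\xi\|_H^2\big).$$

Thus $\mathrm{EB}(CK,\varepsilon)$ holds for small $\varepsilon$.

Next apply (13) to $w=\tilde w^k$ and $\xi=\Delta^k$, with $w^*$ the projection of $w^0$. Here $m\le M_k(w^*)$, so (6) gives

$$S_z\le C(K+\theta_p^2)d_0^2,\qquad S_\lambda\le C(K+\theta_d^2)d_0^2.$$

Since $\min\{\theta_p^2,\theta_d^2\}\le\theta_p\theta_d\le K$, Theorem 7 and Lemma 4 yield $\bar N\le CK$.

If $g=0$, the side conditions hold automatically. If the conditions on $h$ are also global, no smallness is used. ∎

**Example (decentralized optimization).** Each node $i$ of a connected $\nu$-regular graph holds a $\sigma$-strongly convex, $\ell$-smooth function $f_i$. Decentralized ADMM minimizes $\sum_if_i(x_i)$ subject to $x_i=y_e$ for each edge $e\ni i$, with $g=0$. Let $\nu/\chi$ be the least positive eigenvalue of the graph Laplacian.

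Take $L=\sqrt\nu\,I$. Since $A^TA=\nu I$, (10) holds with $\theta_p=1$. On $\ker B^T$, the least positive singular value of $A^T$ is $\sqrt{\nu/(2\chi)}$, so (11) holds with $\theta_d=1+\sqrt{2\chi}$. The tuned method therefore has global halving time

$$O\big(\sqrt{\chi\,\ell/\sigma}\big).$$

The analysis of Shi et al. (2014) gives order $\chi+(\ell/\sigma)\sqrt\chi$. Our bound has the order of the communication complexity that Scaman et al. (2017) attain by an accelerated method.

## 4. Lower Bounds

### 4.1. A Lower Bound for Every Instance

The next result extends the one-step bound of van Treek et al. (2025, Proposition 3) to halving times of PADMM-FG.

**Theorem 11.** *If $N(\varepsilon)=n<\infty$, then $\mathrm{EB}(Cn,\varepsilon)$ holds. In particular, $\bar N\ge c\bar\kappa$.*

**Proof.** Let $w\in\mathbb B_\varepsilon$ and $H\xi\in T(w)$, and start the algorithm at $w^0=w$. By monotonicity and Lemma 3,

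$$M_k(w)\ge\langle\xi,\tilde w^k-w\rangle_H\ge-\|\xi\|_H\big(\|w^{k-1}-w\|_H+C\|\Delta^k\|_H\big).$$

Inserting this in (4) gives $E_1(w)\le C\|\xi\|_H^2$. Inserting it in (5), and absorbing the term linear in $\|\Delta^k\|_H$, gives

$$E_k(w)\le E_{k-1}(w)+2\|\xi\|_H\sqrt{E_{k-1}(w)}+C\|\xi\|_H^2.$$

So $\sqrt{E_k(w)}$ grows by at most $C\|\xi\|_H$ per step, and $\|w^n-w\|_H\le Cn\|\xi\|_H$. Therefore

$$d(w)\le d_n+Cn\|\xi\|_H\le\tfrac12d(w)+Cn\|\xi\|_H.\qquad∎$$

In the setting of Theorem 9, let $\bar\mu\in(0,\infty)$ be the supremum of the constants for which (9) holds locally. Theorem 11 and the paragraph after Theorem 9 give $\bar N\ge c\beta/\bar\mu$. Hence, on every such instance,

$$\bar N=\Theta(1+\beta/\bar\mu)\qquad\text{for all }\beta\ge\sqrt{\bar\mu\ell}.$$

### 4.2. Sharpness of the Remaining Terms

Use the splitting $x=y$ in $\mathbb R^2$, with $G_1=G_2=0$. For $0<s\le1$ and $s'=\sqrt{1-s^2}$, let

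$$f(x)=\tfrac\ell2(sx_1+s'x_2)^2,$$

and let $g$ be the indicator function of $\{y_2=0\}$. Then $\Omega=\{0\}$, and (9) holds globally with $\mu=\ell s^2$.

**Proposition 12.** *For this instance:*

*(i) For every $\beta$, there are starting points arbitrarily near $0$ with $d_1\ge(1-\mu/\ell)d_0$ and $d_0>0$.*

*(ii) If $\ell/\beta\ge1/s$, then $\mathrm{EB}(C/s,\infty)$ holds and $\bar N\ge\frac18\min\{s^{-2},\ell/\beta\}$.*

**Proof.** After dividing the objective by $\beta$, we may assume $\beta=1$. Put $t=\ell/(1+\ell)$. The plane $y_2=\lambda_1=0$ is invariant, and one iteration multiplies $(y_1,\lambda_2)$ by

$$\Gamma=\begin{pmatrix}1-ts^2&-tss'\\ \gamma tss'&1-\gamma(1-t+ts^2)\end{pmatrix}.$$

Starting from $\lambda=0$ proves (i).

For (ii), define $e$ and $r$ as in the proof of Theorem 9. We have $\lambda=\eta\,(s,s')$ with $\eta=\ell(sx_1+s'x_2)$. Moreover,

$$e_1=s\eta,\qquad sy_1=\eta/\ell-sr_1-s'r_2.$$

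Since $\ell s\ge1$, it follows that $|\lambda|\le|e|/s$ and $|y|\le(|e|+|r|)/s$. This is the error bound.

Finally, $\det\Gamma\ge1-3(s^2+1/\ell)$. If $\bar N=n$, then $\Gamma^n$ has norm at most $1/2$ in the $H$-metric, so $|\det\Gamma|^n\le1/4$. If $3(s^2+1/\ell)\le1$, Bernoulli's inequality gives $n\ge1/(4(s^2+1/\ell))$. Otherwise this bound follows from $n\ge1$. ∎

Given $K,D_0\ge1$, consider instances with $\bar\kappa\le CK$ and $D\le1+D_0$. If $D_0\ge K$, take $s=1/K$ and $\ell/\beta=D_0$ in (ii). If $D_0<K$, take $f(x)=\beta x^2/(2K)$ and $g=0$, for which $\lambda^0=0$ gives $y^k=(1+1/K)^{-k}y^0$. In both cases

$$\bar N\ge c\min\{K^2,K+D_0\},$$

so Theorem 8 is sharp in every regime.

Part (i) shows that a uniform estimate $d_{k+1}\le\rho\,d_k$ cannot certify a halving time below order $\ell/\mu$, whatever the penalty. Theorem 9 achieves the square root of this.

**Remark 13.** Theorem 8 fails for general monotone operators. Take $f=0$ and $\beta=\gamma=1$, and replace $\partial g$ by $J/K$, where $J$ is the quarter turn of the plane and $K\ge1$. The error bound holds with modulus $K$, and $D=O(1)$. Yet $y^k=(I+J/K)^{-k}y^0$ needs order $K^2$ steps to halve.

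### 4.3. A Lower Bound for All Span Methods on the LASSO

A *span method* for $\min f+g$ maintains a subspace, initially $\{0\}$. In each call it picks a vector $p$ in the subspace and a number $t>0$. It then adjoins one of $\operatorname{prox}_{tf}(p)$, $\operatorname{prox}_{tg}(p)$ and $\nabla f(p)$. Its output may be any vector in the subspace.

This class includes ADMM for the splitting $x=y$ with varying scalar penalties, relaxation, momentum, Anderson acceleration and restarts. We adapt the chain construction of Nesterov (2004), which was extended to stronger oracles by Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Here $g$ is separable, so the coupling must come from a loss whose resolvents remain banded.

**Theorem 14.** *Let $R>1$ and $k_{\max}\in\mathbb N$. There is a LASSO instance, of dimension depending on $R$ and $k_{\max}$, that satisfies the hypotheses of Theorem 9 globally with $\ell/\mu=R^2$ and has a unique solution $\bar x\ne0$. After $k\le k_{\max}$ calls, every output $p$ of every span method satisfies*

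$$|p-\bar x|\ge\Big(\frac{R-1}{R+1}\Big)^{k+1}|\bar x|.$$

*For every factorization $R=\theta_p\theta_d\sqrt{\ell_h/\sigma_h}$ into three factors at least one, this instance satisfies the hypotheses of Theorem 10 with these factors.*

**Proof.** Use coordinates $(x_j,x_j')$, $j\in\mathbb Z_n$, with basis vectors $\mathbf e_j,\mathbf e_j'$. For $n\ge3$, the vectors

$$\tfrac12(\mathbf e_j+\mathbf e_j'-\mathbf e_{j+1}+\mathbf e_{j+1}')$$

are orthonormal. Let $\Pi$ be the orthogonal projection onto their span, and set

$$\begin{gathered}
Q=I+(R^2-1)\Pi,\qquad a=\mathbf e_0+\nu\sum_j\mathbf e_j,\\
f(x)=\tfrac12|Q^{1/2}x-Q^{-1/2}a|^2,\qquad g(x)=\nu|x|_1.
\end{gathered}$$

Then $f$ is $1$-strongly convex and $R^2$-smooth.

We seek a solution with $\bar x_j'=0$ and $\bar x_j>0$. The optimality conditions in the unprimed coordinates are

$$\bar x_j+\frac{R^2-1}4(2\bar x_j-\bar x_{j-1}-\bar x_{j+1})=\begin{cases}1,&j=0,\\0,&j\ne0.\end{cases}$$

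With $\rho=(R-1)/(R+1)$, they are solved by $\bar x_j=\omega(\rho^j+\rho^{n-j})$, $0\le j\le n$, for a suitable $\omega>0$. This vector does not depend on $\nu$. Choosing $\nu\ge|Q\bar x|_\infty$ makes the conditions in the primed coordinates hold as well.

Let $V_k$ be the space of vectors whose pair $(x_j,x_j')$ is the same for all $j$ at cyclic distance greater than $k$ from $0$. Then $a\in V_0$, and soft thresholding preserves $V_k$. The map $\Pi$ commutes with cyclic shifts and couples only adjacent pairs, so $\Pi V_k\subseteq V_{k+1}$. Both $Q$ and $(I+tQ)^{-1}$ are linear combinations of $I$ and $\Pi$. Hence

$$\nabla f(p)=Qp-a\quad\text{and}\quad\operatorname{prox}_{tf}(p)=(I+tQ)^{-1}(p+ta)$$

lie in $V_{k+1}$ for $p\in V_k$. By induction, every output after $k$ calls lies in $V_k$.

For $n>2k+1$,

$$\operatorname{dist}(\bar x,V_k)^2=\sum_{k<j<n-k}\bar x_j^2-\frac1{n-2k-1}\Big(\sum_{k<j<n-k}\bar x_j\Big)^2.$$

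As $n\to\infty$, the ratio of this quantity to $|\bar x|^2$ tends to $2\rho^{2k+2}/(1+\rho^2)$, which exceeds $\rho^{2k+2}$. One large $n$ therefore works for all $k\le k_{\max}$.

For the last claim, write $Q=L^T\Sigma L$ with

$$L=\theta_p^{-1}(I-\Pi)+\theta_d\Pi,\qquad \Sigma=\theta_p^2(I-\Pi)+(R/\theta_d)^2\Pi.$$

Up to a constant, $f(x)=h(Lx)-\langle a,x\rangle$ with $h(t)=\frac12t^T\Sigma t$. The condition number of $h$ is $R^2/(\theta_p\theta_d)^2$. Since $|L^{-1}|=\theta_p$ and $|L|=\theta_d$, both (10) and (11) hold. ∎

Tuned ADMM started at $y^0=0$ and $\lambda^0=\nabla f(0)$ is a span method with two calls per iteration. By Theorem 9, it satisfies $|y^k-\bar x|\le CR\,e^{-ck/R}|\bar x|$ on this instance. For $R\ge2$, the exponents in the upper and lower bounds agree up to a constant factor.

## 5. Conclusions

For a smooth loss and a full row rank matrix $A$, the worst-case local halving time of PADMM-FG has order $\min\{\bar\kappa^2,\bar\kappa+D\}$, and no instance does better than order $\bar\kappa$. With a tuned fixed penalty, ADMM reaches the optimal order among span methods under smoothness and quadratic growth. The rates of Yuan et al. (2020) for $\ell_1$-regularized models thus improve to the fourth root of their iteration count, and in the worst case no further.

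The tuning uses growth or Hoffman constants, which may be hard to estimate. We have not addressed whether an adaptive penalty attains the same rates without knowing them.

## Appendix A. Proof of Lemma 3

Write $\Delta^k=(\Delta x^k,\Delta y^k,\gamma\beta r^k)$. The optimality conditions of the subproblems are

$$A^T\tilde\lambda^k+G_1\Delta x^k\in\partial f(x^k),\qquad B^T(\lambda^{k-1}-\beta r^k)+G_2\Delta y^k\in\partial g(y^k). \tag{14}$$

Since $\lambda^{k-1}-\beta r^k=\tilde\lambda^k+\beta B\Delta y^k$, they give $H\Delta^k\in T(\tilde w^k)$. Moreover,

$$\lambda^k-\tilde\lambda^k=(1-\gamma)\beta r^k+\beta B\Delta y^k,$$

so $\|\tilde w^k-w^k\|_H\le C\|\Delta^k\|_H$. Expanding squares, we find for every $w$ that

$$\begin{aligned}
\|w^{k-1}-w\|_H^2-\|w^k-w\|_H^2={}&2M_k(w)+|\Delta x^k|_{G_1}^2+|\Delta y^k|_{G_2}^2\\
&+\beta|B\Delta y^k|^2+(2-\gamma)\beta|r^k|^2+2\beta\langle r^k,B\Delta y^k\rangle.
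\end{aligned} \tag{15}$$

The range of $\gamma$ allows us to fix $a$ with $(1-\gamma)^2<a<2-\gamma$. For $k\ge2$, monotonicity of $\partial g$ in (14) gives

$$\beta\langle r^k,B\Delta y^k\rangle\ge(1-\gamma)\beta\langle r^{k-1},B\Delta y^k\rangle+\langle\Delta y^k-\Delta y^{k-1},G_2\Delta y^k\rangle.$$

By Young's inequality,

$$2\beta\langle r^k,B\Delta y^k\rangle\ge-a\beta|r^{k-1}|^2-\frac{(1-\gamma)^2}a\beta|B\Delta y^k|^2+|\Delta y^k|_{G_2}^2-|\Delta y^{k-1}|_{G_2}^2.$$

Substitution in (15) proves (5), with $e_k=a\beta|r^k|^2+|\Delta y^k|_{G_2}^2$.

For (4), note that $z^1$, $\tilde w^1$ and $H\Delta^1$ do not depend on $\gamma$, and hence neither does $M_1(w)$. Let $w'$ and $H'$ be the first iterate and the metric for $\gamma=1$. In that case the second line of (15) is a square, so

$$\|w'-w\|_{H'}^2\le\|w^0-w\|_{H'}^2-2M_1(w).$$

It follows that

$$\tfrac12\|w^0-w'\|_{H'}^2\le2\|w^0-w\|_{H'}^2-2M_1(w).$$

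The seminorms of $H$ and $H'$ are equivalent up to constants depending on $\gamma$. The vectors $w^0-w'$ and $\Delta^1$ differ only by the factor $\gamma$ in the last block. This proves (4). ∎
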